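\documentclass[10pt]{article}

\usepackage{times}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{algorithm,algorithmic}
\usepackage[colorlinks=true,linkcolor=red,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}[1]{\mathbb{E}\left[#1\right]}
\newcommand{\T}{^{\top}}
\newcommand{\defeq}{\stackrel{\mathrm{def}}{=}}
\newcommand{\av}{\mathbf{a}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\uv}{\mathbf{u}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\xiv}{\boldsymbol{\xi}}
\newcommand{\xs}{\x^*}
\newcommand{\xbar}{\bar{\x}_{t,n}}
\newcommand{\Cov}{\mathbf{H}}
\newcommand{\eye}{\mathbf{I}}
\newcommand{\Sm}{\mathbf{S}}
\newcommand{\Dm}{\mathbf{D}}
\newcommand{\M}{\mathcal{M}}
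\newcommand{\cnS}{\widetilde{\kappa}}
\DeclareMathOperator{\Tr}{Tr}

\title{A Short Proof that Stochastic Gradient Descent Can Be Accelerated\\ For Least Squares Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Jain, Kakade, Kidambi, Netrapalli and Sidford showed that a tail-averaged accelerated stochastic gradient method for least squares regression attains the minimax risk, up to constants, while forgetting its initial point on the time scale $\sqrt{\kappa\cnS}$. Here $\kappa$ is the condition number and $\cnS\le\kappa$ is the statistical condition number. Their proof solves for a $2d\times 2d$ matrix that dominates the stationary covariance, and then estimates a long operator expansion. This work proves the same theorem in about two pages, with the same algorithm, step sizes and assumptions. The proof uses one inequality for a deterministic recursion on two real numbers, and one induction on the covariance of the gradient noise. The resulting bound is stronger than the original: the leading constant drops from $5$ to $10/3$, the bias prefactor is smaller, and the exponentially vanishing remainder terms disappear.
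\end{abstract}

\section{Introduction}

Least squares regression is the basic example in which momentum provably speeds up stochastic gradient descent (SGD) with one sample per step. The problem is
\begin{align}\label{eq:obj}
\min_{\x\in\R^d}P(\x),\qquad P(\x)\defeq\tfrac12\,\mathbb{E}_{(\av,b)\sim\mathcal{D}}\left[(b-\av\T\x)^2\right].
\end{align}
At step $j$, an algorithm chooses a point $\y$, a fresh sample $(\av_j,b_j)\sim\mathcal{D}$ is drawn, and the algorithm receives
\begin{align}\label{eq:oracle}
\widehat{\nabla}_jP(\y)=(\av_j\T\y-b_j)\,\av_j .
\end{align}
An output $\widehat{\x}$ is judged by its excess risk $\E{P(\widehat{\x})}-P(\xs)$, where $\xs$ minimizes $P$. With $n$ samples and noise level $\sigma^2$, the statistical benchmark is of order $\sigma^2d/n$.

\subsection{Review: Acceleration with Stochastic Gradients}

Tail-averaged SGD reaches this benchmark after about $\kappa$ samples, up to logarithmic factors~\citep{JainMarkov17}. \citet{Jain18} reduced $\kappa$ to $\sqrt{\kappa\cnS}$ with an accelerated method, ASGD (section~\ref{sec:main} has the definitions). They split the iterates into a bias process and a variance process, and contract the first with a short potential argument. Most of their effort goes into the second. They solve a Lyapunov equation entry by entry, expand the covariance of the averaged iterate into five operator terms, and bound these separately. This paper shows that their potential function, applied in a different place, makes those computations unnecessary.

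\subsection{A thought experiment: Is a Potential Function Enough?}\label{sec:thought}

Suppose we ran the potential argument on the noisy iterates and learned that the query point $\y$ has excess risk $\mathcal{O}(\sigma^2)$. The risk of the average depends on the gradient noise in the $\Cov^{-1}$ norm, where $\Cov=\E{\av\av\T}$. The estimate available for its multiplicative part is
\[
\E{\|\av\av\T(\y-\xs)\|_{\Cov^{-1}}^2}\le\cnS\,\|\y-\xs\|_{\Cov}^2 .
\]
This leads to a variance of order $\sigma^2\cnS/n$, which can far exceed $\sigma^2d/n$. For example, let $\av$ equal the $i$th coordinate vector with probability $\pi_i$. Then $\cnS=1/\min_i\pi_i$, and the estimate is an equality when the error lies along the rarest coordinate. So a proof has to control how the error is spread over directions.

The mean dynamics, unlike the random ones, decouple along the eigenvectors of $\Cov$. Applying the potential to the mean dynamics, one eigenvalue at a time, gives this directional information.

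\subsection{Contributions}

We give a self-contained proof of Theorem~1 of \citet{Jain18}, in the sharper form summarized in Table~\ref{tab:comp}. The main observation is that their potential loses more at each step than is needed for contraction. Along an eigenvalue $\lambda$, the surplus is proportional to $2\beta+5\delta\lambda$, where $\beta$ and $\delta$ are parameters of ASGD. The part $5\delta\lambda$ bounds the amplification of gradient noise, and the part $2\beta$ bounds the error of averaging over a finite window. The proof needs no stationary distribution, no inversion of operators and no spectral analysis of the update matrix. It also treats bias and variance together.

\begin{table}[t]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|c|c|c|c|c|}
\hline
Analysis & Bias prefactor & Leading variance & Lower order variance & Other terms\\
\hline
\citet{Jain18} & $C(\kappa\cnS)^{9/4}d\kappa/m^2$ & $5\sigma^2d/m$ & $C\sigma^2d\sqrt{\kappa\cnS}/m^2$ & four\\
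\hline
This paper & $1755\,\kappa\cnS d/m^2$ & $\frac{10}{3}\sigma^2d/m$ & $180\,\sigma^2d\sqrt{\kappa\cnS}/m^2$ & none\\
\hline
\end{tabular}
\caption{Two bounds for the same algorithm, with $t$ burn-in steps and $m$ averaged steps. In both, the bias prefactor multiplies $\exp(-t/(9\sqrt{\kappa\cnS}))\,(P(\x_0)-P(\xs))$.}
\label{tab:comp}
\end{table}

\subsection{Related Work}

\paragraph{Short proofs in special cases:} Without momentum, simplified analyses of averaged SGD are given by \citet{JainMarkov17} and \citet{Meterez25}. Without label noise, a potential function alone gives accelerated rates; see Lemma~4 of \citet{Jain18}, \citet{LiuBelkin20} and \citet{Even21}.

\paragraph{Acceleration with label noise:} \citet{Varre22} treat the problem without strong convexity, using time-varying parameters, and obtain a polynomially decaying bias. \citet{Chen26} use ASGD as an inner loop for generalized linear prediction and analyze its stationary behavior. \citet{Li24} extend the operator analysis to the overparameterized setting by computing powers of the $2\times2$ update blocks. They also improve the bias prefactor in the strongly convex case, although their stated bound has a term in the initial risk that does not decay during burn-in. They assume $\E{(\av\T\Sm\av)\av\av\T}\preceq\psi\Tr(\Cov\Sm)\Cov$ for all $\Sm\succeq0$, and their step sizes shrink with $\psi$. In the example of section~\ref{sec:thought} one has $\psi\ge1/\min_i\pi_i$, whereas Theorem~\ref{thm:main} uses the step size $\delta=1/5$.

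\paragraph{Noise as an input to a linear system:} Writing a stochastic method as its mean recursion driven by martingale differences is classical~\citep{PolyakJ92}. So is the principle that such a system is mean-square stable when the loop from noise to state to noise has gain below one. See \citet{Bamieh18} for its form on covariance matrices, and \citet{Paquette21} for Volterra equations describing momentum methods. The closest use of this viewpoint that we know is by \citet{Wan26}. They measure the noise amplification of ASGD by its squared impulse response, and their analysis of SGD bounds the noise by induction. They work under the uniform fourth moment condition above and prove polynomial rates for power-law spectra. Lemmas~\ref{lem:rep} and~\ref{lem:noise} follow this line of ideas.

\paragraph{What is taken from the original proof:} The potential in Lemma~\ref{lem:scalar}, and the algebra of its one-step decrease, are a scalar version of the proof of Lemma~4 of \citet{Jain18}. Dominating the covariance of the iterates by a combination of $\eye$ and $\Cov^{-1}$ is the idea of their Lemma~6. Our contribution is to derive this domination and all the averaging estimates from that one decrease. No result of theirs is used without proof.

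\section{Main Results}\label{sec:main}

We write $\|\x\|_{\Sm}^2=\x\T\Sm\x$, and $\preceq$ denotes the positive semidefinite order.

\subsection{Assumptions and Definitions}

The setting is that of \citet{Jain18}.
\begin{itemize}
\item[$(\mathcal{A}1)$] The input $\av$ has finite second and fourth moments.
\item[$(\mathcal{A}2)$] The matrix $\Cov=\E{\av\av\T}$ has smallest eigenvalue $\mu>0$.
\end{itemize}
Put $\epsilon\defeq b-\av\T\xs$. Optimality of $\xs$ gives $\E{\epsilon\av}=0$ and $P(\x)-P(\xs)=\frac12\|\x-\xs\|_{\Cov}^2$. We do not assume that $\epsilon$ is independent of $\av$, or that it is centered given $\av$.

Let $\M\Sm\defeq\E{(\av\T\Sm\av)\,\av\av\T}$. This map is linear and preserves $\preceq$. Define $\sigma^2$, $R^2$ and $\cnS$ as the least constants for which
\begin{align}\label{eq:constants}
\E{\epsilon^2\av\av\T}\preceq\sigma^2\Cov,\qquad \M\eye\preceq R^2\Cov,\qquad \M\Cov^{-1}\preceq\cnS\,\Cov .
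\end{align}
We call $\sigma^2$ the \emph{noise level}, $\kappa\defeq R^2/\mu$ the \emph{condition number}, and $\cnS$ the \emph{statistical condition number}. We take $\sigma^2<\infty$, since otherwise there is nothing to prove. These quantities satisfy
\begin{align}\label{eq:basic}
\Cov\preceq R^2\eye,\qquad 1\le\cnS\le\kappa .
\end{align}
Indeed, $\Cov^2\preceq\E{(\av\av\T)^2}\preceq R^2\Cov$ gives the first relation. Next, $d^2=(\mathbb{E}\|\av\|_{\Cov^{-1}}^2)^2\le\mathbb{E}\|\av\|_{\Cov^{-1}}^4\le\cnS d$ gives $\cnS\ge1$. Finally, $\Cov^{-1}\preceq\eye/\mu$ gives $\cnS\le\kappa$.

\subsection{Algorithm and Main Theorem}

\begin{algorithm}[t]
\caption{Tail-averaged ASGD \citep{Jain18}}
\label{alg:asgd}
\begin{algorithmic}[1]
\REQUIRE $\x_0=\vv_0\in\R^d$, integers $0\le t<n$, parameters $\alpha,\beta,\gamma,\delta$
\FOR{$j=1,\dots,n$}
\STATE $\y_{j-1}\leftarrow\alpha\x_{j-1}+(1-\alpha)\vv_{j-1}$
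\STATE $\g_j\leftarrow\widehat{\nabla}_jP(\y_{j-1})$
\STATE $\x_j\leftarrow\y_{j-1}-\delta\g_j$
\STATE $\vv_j\leftarrow\beta\y_{j-1}+(1-\beta)\vv_{j-1}-\gamma\g_j$
\ENDFOR
\ENSURE $\xbar=\frac{1}{n-t}\sum_{j=t+1}^n\x_j$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
Assume $(\mathcal{A}1)$ and $(\mathcal{A}2)$. Let $K\defeq\sqrt{\kappa\cnS}$ and $\Delta\defeq P(\x_0)-P(\xs)$, and run Algorithm~\ref{alg:asgd} with
\[
\alpha=\frac{3\sqrt5K}{1+3\sqrt5K},\qquad\beta=\frac1{9K},\qquad\gamma=\frac1{3\sqrt5\,\mu K},\qquad\delta=\frac1{5R^2}.
\]
Then, for all $0\le t<n$,
\[
\E{P(\xbar)}-P(\xs)\le
\underbrace{1755\,\frac{dK^2}{(n-t)^2}\exp\Big(-\frac{t+1}{9K}\Big)\Delta}_{\text{bias}}
+\underbrace{\frac{10}{3}\cdot\frac{\sigma^2d}{n-t}}_{\text{leading variance}}
+\underbrace{180\,\frac{\sigma^2dK}{(n-t)^2}}_{\text{lower order variance}}.
\]
\end{theorem}

With the same parameters, Theorem~1 of \citet{Jain18} bounds the excess risk by
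\[
C\,\frac{K^{9/2}d\kappa}{(n-t)^2}\exp\Big(-\frac{t}{9K}\Big)\Delta+5\,\frac{\sigma^2d}{n-t}+C\,\frac{\sigma^2dK}{(n-t)^2}
\]
plus four further nonnegative terms, where $C$ is a universal constant. Since $K,\kappa\ge1$, Theorem~\ref{thm:main} implies that bound term by term, for every $t$ and $n$. Their Corollary~2 has the following counterpart, in which the logarithm no longer involves the condition numbers.

\begin{corollary}\label{cor:half}
In the setting of Theorem~\ref{thm:main}, let $t=\lfloor n/2\rfloor$ and $n\ge180K\log(ed)$. Then
\[
\E{P(\xbar)}-P(\xs)\le\exp\Big(-\frac{n}{20K}\Big)\Delta+11\,\frac{\sigma^2d}{n}.
\]
\end{corollary}

\subsection{Discussion and Open Problems}

Like the original, Theorem~\ref{thm:main} measures the noise by $\sigma^2d$. For heteroscedastic noise this can be much larger than $\E{\epsilon^2\|\av\|_{\Cov^{-1}}^2}$, which governs the empirical risk minimizer. \citet{Chen26} obtain bounds in terms of the latter quantity for a different algorithm. It would be interesting to know whether the argument below also shortens their analysis, or that of \citet{Varre22}. We have not tried to optimize the numerical constants.

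\section{Proof Outline}\label{sec:outline}

The updates commute with translations, so from now on $\xs=0$. Then $\|\x_0\|_{\Cov}^2=2\Delta$ and $\g_j=(\av_j\T\y_{j-1}-\epsilon_j)\av_j$. Write $r\defeq1-\beta$ and $m\defeq n-t$, and define the gradient noise
\[
\xiv_j\defeq\g_j-\Cov\y_{j-1}.
\]
By \eqref{eq:constants} and induction on $j$, all these vectors are square integrable. Each $\xiv_j$ has mean zero given the earlier samples, so
\begin{align}\label{eq:orth}
\E{\xiv_j}=0,\qquad\E{\xiv_i\xiv_j\T}=0\quad(i\ne j).
\end{align}

\noindent\underline{\textbf{The scalar recursion}}: Along an eigenvector of $\Cov$ with eigenvalue $\lambda\in[\mu,R^2]$, Algorithm~\ref{alg:asgd} reads
\begin{align}\label{eq:scalar}
y_k=\alpha x_k+(1-\alpha)v_k,\qquad
\begin{bmatrix}x_{k+1}\\v_{k+1}\end{bmatrix}
=\begin{bmatrix}y_k\\\beta y_k+rv_k\end{bmatrix}-(\lambda y_k+\xi_{k+1})\begin{bmatrix}\delta\\\gamma\end{bmatrix}.
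\end{align}
We need two deterministic solutions of \eqref{eq:scalar}, both with $\xi\equiv0$.
\begin{itemize}
\item The \emph{response to the initial point} starts at $(x_0,v_0)=(1,1)$. Denote its $(x_k,y_k)$ by $(p_k,\hat p_k)$, and set $p_k=1$ for $k<0$.
\item The \emph{response to an impulse} starts at $(x_0,v_0)=(\delta,\gamma)$. Denote its $(x_k,y_k)$ by $(q_k,\hat q_k)$.
\end{itemize}
These are polynomials in $\lambda$, so they can be evaluated at $\Cov$. The first lemma is the only place where acceleration enters.

\begin{lemma}[Scalar contraction]\label{lem:scalar}
For every $\lambda\in[\mu,R^2]$,
\[
\text{\rm(a)}\ \sum_{k\ge1}r^{-k}p_k^2\le\frac3\beta,\qquad
\text{\rm(b)}\ \hat p_k^2\le\frac{25}{8}\,r^{k+1}\ \ (k\ge0),\qquad
\text{\rm(c)}\ \sum_{k\ge0}r^{-(k+1)}\lambda\hat q_k^2\le\frac35\Big(\delta+\frac1{9\cnS\lambda}\Big).
\]
\end{lemma}

The second lemma is the superposition principle for \eqref{eq:scalar}.

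\begin{lemma}[The query points and the tail average]\label{lem:rep}
Let $\Dm_i\defeq p_{t+1-i}(\Cov)-p_{n+1-i}(\Cov)$. Then
\[
\y_j=\hat p_j(\Cov)\x_0-\sum_{i=1}^j\hat q_{j-i}(\Cov)\xiv_i,\qquad\quad
m\,\xbar=\sum_{j=t+1}^np_j(\Cov)\x_0-\sum_{i=1}^n\Dm_i\Cov^{-1}\xiv_i .
\]
\end{lemma}

By Lemma~\ref{lem:scalar}(c), past noise with covariance at most $\Cov$ gives the query point a covariance at most $\frac35(\delta\eye+\Cov^{-1}/(9\cnS))$. The map $\M$ sends this matrix to at most $\Cov/5$. Noise is therefore damped on each pass through the algorithm, which leads to the third lemma.

\begin{lemma}[Noise covariance]\label{lem:noise}
For every $j\ge1$,
\[
\E{\xiv_j\xiv_j\T}\preceq s_j\Cov,\qquad\text{where }\ s_j\defeq\tfrac{10}{3}\sigma^2+21\,\cnS\Delta\,r^j .
\]
\end{lemma}

Theorem~\ref{thm:main} follows by taking the expected squared $\Cov$-norm of the formula for $\xbar$. Appendices~\ref{app:scalar}--\ref{app:noise} prove the three lemmas, and appendix~\ref{app:main} carries out this last step.

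\section{Conclusion}

The accelerated bias and the minimax variance of ASGD both come from one potential inequality for the mean dynamics. Applied to the initial point, it gives the rate of forgetting and the cost of averaging. Applied to a single impulse, it shows that gradient noise does not build up. The probabilistic part of the proof needs only the moment bounds \eqref{eq:constants} and the orthogonality of martingale differences.

\appendix

\section{Scalar contraction}\label{app:scalar}

\begin{proof}[Proof of Lemma~\ref{lem:scalar}]
Let $\rho\defeq\gamma\mu$. The choice of parameters gives
\begin{align}\label{eq:params}
\alpha=\frac1{1+\rho},\qquad\rho=\frac{3}{\sqrt5}\,\beta\ge\frac43\,\beta,\qquad\mu\gamma^2=\frac{\delta}{9\cnS}\le\frac\delta9,\qquad\delta\lambda\le\frac15 .
\end{align}
For any solution of \eqref{eq:scalar} with $\xi\equiv0$, put $V_k\defeq x_k^2+\frac\mu\lambda v_k^2$. We claim that
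\begin{align}\label{eq:energy}
V_{k+1}+\frac{2\beta+5\delta\lambda}{3}\,y_k^2\le rV_k .
\end{align}
Drop the index $k$ from $x_k,y_k,v_k$, and let $z=\beta y+rv$. Expanding $v_{k+1}^2=(z-\gamma\lambda y)^2$ gives
\[
V_{k+1}=(1-\delta\lambda)^2y^2+\tfrac\mu\lambda z^2-2\rho yz+\mu\gamma^2\lambda y^2 .
\]
By convexity and $\mu\le\lambda$,
\[
\tfrac\mu\lambda z^2\le\beta y^2+r\tfrac\mu\lambda v^2 .
\]
Since $(1+\rho)y=x+\rho v$, we have $\rho z=\rho y+r\rho(v-y)=\rho y+r(y-x)$. Therefore
\[
2\rho yz=2\rho y^2+2ry(y-x)\ge2\rho y^2+r(y^2-x^2).
\]
Substituting these two estimates and using $1-r=\beta$,
\[
V_{k+1}\le rV_k-\Big[2(\rho-\beta)+\delta\lambda\Big(2-\delta\lambda-\frac{\mu\gamma^2}{\delta}\Big)\Big]y^2 .
\]
By \eqref{eq:params} and $2-\frac15-\frac19\ge\frac53$, this proves \eqref{eq:energy}. Dividing \eqref{eq:energy} by $r^{k+1}$ and summing over $k$ yields
\begin{align}\label{eq:summed}
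V_k\le r^kV_0,\qquad\sum_{k\ge0}r^{-(k+1)}y_k^2\le\frac{3V_0}{2\beta+5\delta\lambda}.
\end{align}

For the start $(1,1)$ we have $V_0\le2$ and $p_{k+1}=(1-\delta\lambda)\hat p_k$, where $\frac45\le1-\delta\lambda\le1$. The second bound in \eqref{eq:summed}, keeping only $2\beta$ in the denominator, gives (a). The first gives $\hat p_k^2\le\frac{25}{16}V_{k+1}\le\frac{25}{8}r^{k+1}$, which is (b).

For the start $(\delta,\gamma)$ we have $V_0=\delta\big(\delta+\frac1{9\cnS\lambda}\big)$. The second bound in \eqref{eq:summed}, keeping only $5\delta\lambda$ in the denominator, gives (c).
\end{proof}

\section{The query points and the tail average}\label{app:rep}

\begin{proof}[Proof of Lemma~\ref{lem:rep}]
It suffices to work along one eigenvector. The recursion \eqref{eq:scalar} is linear, and the input $\xi_i$ adds $-\xi_i(\delta,\gamma)$ to $(x_i,v_i)$. So for $x_0=v_0$ and any input sequence,
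\begin{align}\label{eq:super}
x_j=p_jx_0-\sum_{i=1}^jq_{j-i}\xi_i,\qquad y_j=\hat p_jx_0-\sum_{i=1}^j\hat q_{j-i}\xi_i .
\end{align}
This proves the formula for $\y_j$.

If $x_0=v_0=1$ and $\xi\equiv-\lambda$, then \eqref{eq:scalar} stays at $(1,1)$. For this solution, \eqref{eq:super} says that $\lambda\sum_{k=0}^{j-1}q_k=1-p_j$. The identity also holds for $j\le0$, where both sides vanish. Hence, for a general input, the coefficient of $-\xi_i$ in $\sum_{j=t+1}^nx_j$ is
\[
\sum_{k=0}^{n-i}q_k-\sum_{k=0}^{t-i}q_k=\frac{p_{t+1-i}-p_{n+1-i}}{\lambda}.\qedhere
\]
\end{proof}

\section{Bounding the noise covariance}\label{app:noise}

\begin{proof}[Proof of Lemma~\ref{lem:noise}]
Fix $j\ge1$ and assume the claim for $1\le i<j$. Let $\uv=\hat p_{j-1}(\Cov)\x_0$. Cauchy--Schwarz and Lemma~\ref{lem:scalar}(b) give
\[
\uv\uv\T\preceq\|\uv\|_{\Cov}^2\,\Cov^{-1}\preceq\tfrac{25}{4}\Delta r^j\,\Cov^{-1}.
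\]
By Lemma~\ref{lem:rep}, \eqref{eq:orth} and the inductive hypothesis,
\begin{align*}
\E{\y_{j-1}\y_{j-1}\T}
&\preceq\uv\uv\T+\sum_{i=1}^{j-1}s_i\,\Cov\,\hat q_{j-1-i}(\Cov)^2
\preceq\frac{25}{4}\Delta r^j\,\Cov^{-1}+\frac35s_j\Big(\delta\eye+\frac{\Cov^{-1}}{9\cnS}\Big).
\end{align*}
The last step uses $s_i\le r^{-(j-i)}s_j$ and Lemma~\ref{lem:scalar}(c). Applying $\M$, and using \eqref{eq:constants} with $\delta R^2+\frac19\le\frac13$, we get
\[
\M\,\E{\y_{j-1}\y_{j-1}\T}\preceq\Big(\frac{25}{4}\cnS\Delta r^j+\frac15s_j\Big)\Cov .
\]
Now $\xiv_j$ is $\g_j$ minus its conditional mean, and $\g_j\g_j\T\preceq2\big(\epsilon_j^2+(\av_j\T\y_{j-1})^2\big)\av_j\av_j\T$. Since $\av_j$ is independent of $\y_{j-1}$,
\[
\E{\xiv_j\xiv_j\T}\preceq\E{\g_j\g_j\T}\preceq2\sigma^2\Cov+2\M\,\E{\y_{j-1}\y_{j-1}\T}
\preceq\Big(2\sigma^2+\frac{25}{2}\cnS\Delta r^j+\frac25s_j\Big)\Cov .
\]
The first two terms in parentheses sum to at most $\frac35s_j$, which completes the induction.
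\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemma~\ref{lem:rep}, \eqref{eq:orth} and Lemma~\ref{lem:noise},
\begin{align}\label{eq:risk}
m^2\big(\E{P(\xbar)}-P(\xs)\big)=\frac12\,\E{\|m\xbar\|_{\Cov}^2}
\le\frac12\Big\|\sum_{j=t+1}^np_j(\Cov)\x_0\Big\|_{\Cov}^2+\frac12\sum_{i=1}^ns_i\Tr(\Dm_i^2).
\end{align}
For each eigenvalue, Cauchy--Schwarz and Lemma~\ref{lem:scalar}(a) give
\[
\Big(\sum_{j=t+1}^np_j\Big)^2\le\sum_{j>t}r^j\cdot\sum_{j\ge1}r^{-j}p_j^2\le\frac{3r^{t+1}}{\beta^2}.
\]
So the first term on the right of \eqref{eq:risk} is at most $3\Delta r^{t+1}/\beta^2$.

For the second term, each eigenvalue contributes at most $w_i\defeq p_{t+1-i}^2+p_{n+1-i}^2$ to $\frac12\Tr(\Dm_i^2)$. As $i$ runs from $1$ to $n$, exactly $m$ of the subscripts in the $w_i$ are nonpositive, and each positive subscript occurs at most twice. Also $\sum_{k\le0}r^{-k}p_k^2=1/\beta$, so $\sum_{k\in\mathbb{Z}}r^{-k}p_k^2\le4/\beta$ by Lemma~\ref{lem:scalar}(a). These two observations give, respectively,
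\[
\sum_{i=1}^nw_i\le m+2\sum_{k\ge1}p_k^2\le m+\frac6\beta,\qquad\quad
\sum_{i=1}^nr^iw_i\le\frac4\beta\,(r^{t+1}+r^{n+1})\le\frac{8r^{t+1}}\beta .
\]
Summing over the $d$ eigenvalues, the right side of \eqref{eq:risk} is at most
\[
\Big(\frac3{\beta^2}+\frac{168\,d\cnS}\beta\Big)r^{t+1}\Delta+\frac{10}3\sigma^2d\Big(m+\frac6\beta\Big).
\]
Since $1/\beta=9K$ and $\cnS\le K$, the first factor in parentheses is at most $(243+1512)\,dK^2=1755\,dK^2$. Using $r\le e^{-1/(9K)}$ and dividing by $m^2$ proves the theorem.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:half}]
We have $m\ge n/2$, $t+1\ge n/2$ and $n\ge180K$. The two variance terms therefore sum to at most $(\frac{20}3+4)\sigma^2d/n\le11\sigma^2d/n$. Since $1755K^2/m^2\le1$ and $d\le e^{n/(180K)}$, the bias term is at most $e^{n/(180K)-n/(18K)}\Delta=e^{-n/(20K)}\Delta$.
\end{proof}

\begin{thebibliography}{12}

\bibitem[Bamieh and Filo(2018)]{Bamieh18}
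B.~Bamieh and M.~Filo.
\newblock An input-output approach to structured stochastic uncertainty.
\newblock arXiv:1806.07473, 2018.

\bibitem[Chen et~al.(2026)]{Chen26}
Q.~Chen, S.~Ding, and C.~Fang.
\newblock Accelerating single-pass SGD for generalized linear prediction.
\newblock arXiv:2603.01951, 2026.

\bibitem[Even et~al.(2021)]{Even21}
M.~Even, R.~Berthier, F.~Bach, N.~Flammarion, P.~Gaillard, H.~Hendrikx, L.~Massouli\'e, and A.~Taylor.
\newblock A continuized view on Nesterov acceleration for stochastic gradient descent and randomized gossip.
\newblock arXiv:2106.07644, 2021.

\bibitem[Jain et~al.(2017)]{JainMarkov17}
P.~Jain, S.~M. Kakade, R.~Kidambi, P.~Netrapalli, V.~K. Pillutla, and A.~Sidford.
\newblock A Markov chain theory approach to characterizing the minimax optimality of stochastic gradient descent (for least squares).
\newblock arXiv:1710.09430, 2017.

\bibitem[Jain et~al.(2018)]{Jain18}
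P.~Jain, S.~M. Kakade, R.~Kidambi, P.~Netrapalli, and A.~Sidford.
\newblock Accelerating stochastic gradient descent for least squares regression.
\newblock In \emph{COLT}, 2018. arXiv:1704.08227.

\bibitem[Li et~al.(2024)]{Li24}
X.~Li, Y.~Deng, J.~Wu, D.~Zhou, and Q.~Gu.
\newblock Risk bounds of accelerated SGD for overparameterized linear regression.
\newblock In \emph{ICLR}, 2024. arXiv:2311.14222.

\bibitem[Liu and Belkin(2020)]{LiuBelkin20}
C.~Liu and M.~Belkin.
\newblock Accelerating SGD with momentum for over-parameterized learning.
\newblock In \emph{ICLR}, 2020.

\bibitem[Meterez et~al.(2025)]{Meterez25}
A.~Meterez, D.~Morwani, C.-A. Oncescu, J.~Wu, C.~Pehlevan, and S.~Kakade.
\newblock A simplified analysis of SGD for linear regression with weight averaging.
\newblock arXiv:2506.15535, 2025.

\bibitem[Paquette and Paquette(2021)]{Paquette21}
C.~Paquette and E.~Paquette.
\newblock Dynamics of stochastic momentum methods on large-scale, quadratic models.
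\newblock arXiv:2106.03696, 2021.

\bibitem[Polyak and Juditsky(1992)]{PolyakJ92}
B.~T. Polyak and A.~B. Juditsky.
\newblock Acceleration of stochastic approximation by averaging.
\newblock \emph{SIAM Journal on Control and Optimization}, 30, 1992.

\bibitem[Varre and Flammarion(2022)]{Varre22}
A.~Varre and N.~Flammarion.
\newblock Accelerated SGD for non-strongly-convex least squares.
\newblock In \emph{COLT}, 2022. arXiv:2203.01744.

\bibitem[Wan and Fang(2026)]{Wan26}
H.~Wan and C.~Fang.
\newblock Preconditioning and momentum are all you need for high-dimensional linear regression.
\newblock arXiv:2612.08755, 2026.

\end{thebibliography}
\end{document}
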